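# A Noise Floor for the Value of Individual Data Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized scaling laws describe a data point's marginal contribution to a dataset of size $k$ by a mean $c(z)k^{-\alpha(z)}$ and a variance $\sigma^2(z)k^{-\beta(z)}$. The variance sets the cost of fitting the law, and we ask how small any learning algorithm can make it. We study the population error under a bounded loss, with data drawn i.i.d. from a mixture of finitely many points or sources whose optimal risk is twice continuously differentiable in the mixture weights. For every learner, at almost every mixture where its excess risk is $O(1/k)$, the limit superior of $k^3$ times the variance is at least an explicit curvature term. On a finite pool, empirical risk minimization attains this constant. In particular, $\beta(z)\le 3$ for every point with nonzero curvature. We then determine how accurate a learner must be for this bound on the exponent to hold. It persists at excess risk $(\log k)^3/k$, whereas at $(\log k)^{3+\epsilon}/k$ there is a learner whose variance is superpolynomially small at almost every mixture. Finally, for regression over a Sobolev ball of smoothness $s$ in dimension $d$, the best worst-case variance exponent among learners with worst-case excess risk $O(k^{-\lambda})$ is exactly $3-\lambda d/(2s)$, for every $0<\lambda\le 2s/(2s+d)$.

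## 1 Introduction

Aggregate scaling laws predict a model's error from the size of its training set (Kaplan et al., 2020). Covert et al. (2024) proposed a version for single examples. Let $\Delta(z,\mathcal D)=\mathcal L(f_{\mathcal D})-\mathcal L(f_{\mathcal D\cup\{z\}})$ be the reduction in error from adding $z$ to a dataset $\mathcal D$. For a random dataset of size $k$, they model its first two moments as

$$
\mathbb E\,\Delta(z,\mathcal D)\approx \frac{c(z)}{k^{\alpha(z)}},\qquad 
\operatorname{Var}\Delta(z,\mathcal D)\approx\frac{\sigma^2(z)}{k^{\beta(z)}}. \tag{1}
$$

The first law is the object of interest. The second determines how many retrainings it takes to see the first. Their fitted values of $\beta(z)$ lie mostly between 2 and 4 for logistic regression, and between 1 and 2 for neural networks and SVMs. For smooth M-estimators evaluated on the population loss, their Theorem A.2 gives a random leading term of order $k^{-3/2}$, which corresponds to $\beta=3$.

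Since the noise depends so much on the learner, one might hope to design a learner that has much less of it. We show how far this can go. A predictor that learns must move when its data change, but this alone gives no lower bound. The error is a single number, and a learner is free to move along its level sets or to compensate for one change with another.

**Our contributions.** In (1) and (2), the data come from a finite mixture, the loss is bounded, and the optimal risk is $C^2$ in the mixture weights.

1. We prove a floor of order $k^{-3}$ on the variance, along a sequence of sizes, with a sharp constant for each point. It holds on average over the mixture weights for every consistent learner, and at almost every mixture where the excess risk is $O(1/k)$ (Theorem 2.2).
2. We give an exact series test on the excess risk that decides whether $\beta(z)\le3$ is forced almost everywhere for points with nonzero curvature. Among rates $(\log k)^\gamma/k$, it is forced if and only if $\gamma\le 3$ (Theorem 2.3).
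3. For regression over a Sobolev ball, we determine the trade-off between worst-case accuracy and worst-case variance up to constants. Greater accuracy forces more noise (Theorem 2.5).

**Related work.** Marginal contributions underlie data valuation (Ghorbani and Zou, 2019). Their noise motivated Beta Shapley (Kwon and Zou, 2022) and Data Banzhaf (Wang and Jia, 2023), which change how contributions are averaged. Recent asymptotic results treat smooth utilities (Tamine et al., 2026), and penalized risk minimization and gradient flow (Liu et al., 2026). We know of no earlier lower bound on the variance in (1) that covers arbitrary learners.

The closest lower bounds are the trade-offs between stability and accuracy of Chen et al. (2018) and Chakraborty et al. (2026), and the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). These constrain the estimator, or its loss at a worst-case test point. They do not constrain the fluctuations of the population error, where changes can cancel.

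Several of our tools are classical. We use the projections of Hoeffding (1948), second-order scores as in Bhattacharyya (1946), and integration by parts against a prior as in the van Trees inequality (Gill and Levit, 1995). The gradient formula for the optimal risk is familiar from scoring rules (Savage, 1971). Theorem 2.2(2) is an analogue of the theorem of Le Cam (1953) that superefficiency occurs only on null sets. The series test is modeled on Khintchine-type theorems (Beresnevich et al., 2006), and the learner in its convergent case uses rounding, as replicable algorithms do (Impagliazzo et al., 2022). The nonparametric bound combines a hypercube of perturbations (Assouad, 1983) with a Stein kernel (Stein, 1986).

## 2 Individualized variance scaling laws

Fix $N\ge2$ distributions $\nu_1,\dots,\nu_N$ supported on disjoint sets, which we call sources. Data are drawn i.i.d. from $P_p=\sum_a p_a\nu_a$, where $p$ lies in the open probability simplex. The main example is a *finite pool*, in which $\nu_a$ is the point mass at $z_a$. "Almost every $p$" refers to Lebesgue measure on the simplex.

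A predictor $f$ in a class $\mathcal F$ has loss $\ell(f,z)\in[0,1]$. Define

$$
v(f)=\big(\mathbb E_{z\sim\nu_a}\ell(f,z)\big)_{a\le N},\qquad 
\mathcal L_p(f)=p\cdot v(f),\qquad 
\mathcal L^*(p)=\inf_{f\in\mathcal F}p\cdot v(f).
$$

A *learner* is any measurable rule $\mathcal D\mapsto f_{\mathcal D}\in\mathcal F$ on finite multisets. It may be randomized, and it may use $|\mathcal D|$ and the sources, but it does not know $p$. The two trainings in $\Delta$ may share their random seed. For $\mathcal D\sim P_p^{k}$ and the metric $\mathcal L=\mathcal L_p$, we write

$$
R_k(p)=\mathbb E\,\mathcal L_p(f_{\mathcal D})-\mathcal L^*(p),\qquad 
V_k(a;p)=\mathbb E_{z\sim\nu_a}\operatorname{Var}\big(\Delta(z,\mathcal D)\mid z\big),
$$

$$
\beta_a(p)=\liminf_{k\to\infty}\frac{\log(1/V_k(a;p))}{\log k}.
$$

For a finite pool, $\beta_a$ equals $\beta(z_a)$ whenever the variance law in (1) holds asymptotically. Our theorems do not assume that it does.

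**Assumption 2.1.** On an open subset $U$ of the simplex, the infimum defining $\mathcal L^*$ is attained and $\mathcal L^*$ is twice continuously differentiable.

The formula for $\mathcal L^*$ extends it to a concave function on the positive orthant that is homogeneous of degree one. We define its curvature by

$$
H(p)=-\nabla^2\mathcal L^*(p)\succeq0,\qquad \sigma_a^2(p)=\sum_{b}p_bH_{ab}(p)^2 .
$$

These quantities depend on the learning problem and not on the learner.

For example, take a finite pool and a smooth loss $\ell(\theta;z)$ on a compact parameter set. Suppose the population minimizer is unique and interior, with positive definite Hessian $A$. Let $g_a$ be the loss gradient of $z_a$ at this minimizer, and let $\Sigma=\sum_bp_bg_bg_b^\top$. The implicit function theorem gives Assumption 2.1 locally, with

$$
H_{ab}=g_a^\top A^{-1}g_b,\qquad \sigma_a^2=g_a^\top A^{-1}\Sigma A^{-1}g_a .
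$$

Here $\sigma_a>0$ exactly when $g_a\neq0$.

### 2.1 A sharp floor for the variance

Let $\hat p$ be the vector of source frequencies in $\mathcal D$. A *plug-in learner* returns a minimizer of $\mathcal L_{\hat p}$ whenever $\hat p\in U$. On a finite pool this is empirical risk minimization.

**Theorem 2.2.** Under Assumption 2.1, the following hold for every source $a$.

1. If a learner has $R_k(p)\to0$ for almost every $p\in U$, then for every smooth probability density $\pi$ with compact support in $U$,
$$\liminf_{K\to\infty}\ \max_{K\le k<2K}\ k^3\int V_k(a;p)\,\pi(p)\,dp\ \ge\ \int\sigma_a^2(p)\,\pi(p)\,dp .$$
2. For every learner, at almost every $p\in U$ where $R_k(p)=O(1/k)$,
$$\limsup_{k\to\infty}\ k^3V_k(a;p)\ \ge\ \sigma_a^2(p).$$
3. A plug-in learner has $R_k(p)=O(1/k)$ and $k^3V_k(a;p)\to\sigma_a^2(p)$, uniformly on compact subsets of $U$.

The proof is in Appendix A.2. In the setting of part (2), suppose that a point of a finite pool has $\sigma_a>0$ and obeys the variance law. Then either $\beta(z_a)<3$, or $\beta(z_a)=3$ and $\sigma^2(z_a)\ge\sigma_a^2$. The fluctuations of M-estimators are therefore optimal point by point, including the constant.

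Part (2) assumes nothing about the learner at other distributions. Its exceptional null set cannot be removed. A Hodges-type learner that returns the optimal predictor for a fixed $p^0$ when $|\hat p-p^0|\le k^{-1/4}$, and otherwise plugs in, has $R_k(p)=O(1/k)$ at each $p\in U$ and superpolynomially small variance at $p^0$.

### 2.2 How accurate must the learner be?

Part (1) requires only consistency, so one might expect the same to suffice almost everywhere. It does not. A less accurate learner can move its noise onto thin sets of distributions that change with $k$.

Consider a rate $r_k\to0$ such that, for large $k$, the sequence $r_k$ is nonincreasing, $kr_k$ is nondecreasing, and $kr_k\ge\log k$. Define

$$
\mathcal I(r)=\sum_{k}\frac1k\sqrt{\frac{\log k}{k\,r_k}},
$$

with the sum taken over large $k$.

**Theorem 2.3.** Under Assumption 2.1, for any such rate:

1. If $\mathcal I(r)=\infty$, then for every learner, at almost every $p\in U$ where $R_k(p)=O(r_k)$, we have $\beta_a(p)\le3$ for every $a$ with $\sigma_a(p)>0$.
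2. If $\mathcal I(r)<\infty$, then some learner has $R_k(p)=O(r_k)$ for every $p\in U$, and $\beta_a(p)=\infty$ for all $a$ at almost every $p\in U$.

The proof is in Appendix A.3. The series diverges for $r_k=(\log k)^3/k$ and converges for $r_k=(\log k)^{3+\epsilon}/k$. Across this threshold, the best exponent achievable almost everywhere jumps from 3 to infinity.

The learner in part (2) is a piecewise constant function of $\hat p$, and it does not obey a nontrivial mean law. Some such defect is necessary, because a mean law creates noise of its own. Write $\psi_k(a)$ for the expected marginal contribution of a point from source $a$.

**Proposition 2.4.** Fix any learner, any $p$, and any bounded metric $\mathcal L$, such as the loss on a fixed validation set. If $\psi_k(b)-\psi_k(b')\sim ck^{-\alpha}$ for some sources $b,b'$, with $c\ne0$ and $\alpha>0$, then $\min_a\beta_a\le2\alpha+1$.

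The proof is in Appendix A.4, and it does not use Assumption 2.1.

### 2.3 Nonparametric regression

We now let the effective dimension grow. Let $x$ be uniform on the torus $\mathbb T^d$, and let $y\in\{0,1\}$ have conditional mean $\eta(x)$. We use the squared loss and allow any predictor in $L^2(\mathbb T^d)$, so the excess risk is $R_k(\eta)=\mathbb E\|f_{\mathcal D}-\eta\|^2$. For $s>0$, let

$$
\mathcal W_s=\Big\{\eta:\mathbb T^d\to[\tfrac14,\tfrac34]\ :\ \sum_{\omega\in\mathbb Z^d}|\omega|^{2s}|\hat\eta(\omega)|^2\le1\Big\}.
$$

Write $V_k(\eta)=\mathbb E_z\operatorname{Var}(\Delta(z,\mathcal D)\mid z)$, where $z$ is a fresh data point.

**Theorem 2.5.** There are $c,r_0>0$, depending only on $s$ and $d$, such that:

1. If $k\ge1$, $0<r\le r_0$, and a learner has excess risk at most $r$ throughout $\mathcal W_s$ at sizes $k$ and $k+1$, then
$$\sup_{\eta\in\mathcal W_s}V_k(\eta)\ge c\,r^{-d/(2s)}k^{-3}.$$
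2. For every $0<\lambda\le 2s/(2s+d)$, some learner has
$$\sup_{\eta\in\mathcal W_s}R_k(\eta)=O(k^{-\lambda}),\qquad \sup_{\eta\in\mathcal W_s}V_k(\eta)=O\big(k^{-3+\lambda d/(2s)}\big).$$

The proof is in Appendix A.5. The theorem ties the aggregate exponent $\lambda$ to the best worst-case variance exponent, $\beta=3-\lambda d/(2s)$. At the minimax rate $\lambda=2s/(2s+d)$ (Stone, 1982), this becomes $\beta=2+\lambda$.

## 3 Application to scaling law estimation

Given the two exponents, the likelihood estimator of Covert et al. (2024) computes

$$
\hat c=\frac{\sum_{i\le m}k_i^{\beta-\alpha}\Delta_i}{\sum_{i\le m}k_i^{\beta-2\alpha}}
$$

from $m$ independent contributions $\Delta_i$ at sizes $k_i$. Suppose that both laws in (1) hold asymptotically with $c(z)\ne0$, and that the sizes lie in $[K,10K]$. Then $\operatorname{Var}\hat c$ is asymptotic to $\sigma^2(z)/\sum_ik_i^{\beta-2\alpha}$, which has order $K^{2\alpha-\beta}/m$.

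Now take a finite pool under Assumption 2.1, a point with nonzero curvature, and any learner. At almost every $p\in U$ where the excess risk is $O((\log k)^3/k)$, Theorem 2.3 shows that a fixed relative standard error requires

$$
m=\Omega\big(K^{2\alpha(z)-3}\big)
$$

samples, even when the exponents are known.

For $\alpha=2$, the exponent suggested by their analysis of linear regression, the number of retrainings must grow linearly with the dataset size. For $\alpha\le3/2$ the bound imposes no growth. The mode of their fitted exponents lies in this range, which is consistent with their success using about 100 samples per point.

## 4 Discussion

We have shown that the variance exponent of an accurate learner is limited by the learning problem itself. The limit has a sharp constant in finite mixtures, holds almost everywhere up to an exact accuracy threshold, and tightens with accuracy in nonparametric regression.

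The results have several restrictions. The three theorems concern i.i.d. datasets and the population error. Fitted slopes above 3 over a finite range of sizes, or on a fixed test set, do not contradict them. The floor is zero where the optimal risk is locally linear, and Theorem 2.5 is a worst-case statement. Section 3 concerns independent sampled contributions, so it does not rule out gains from amortization, designed datasets or access to gradients. We also leave open the slowest rate at which the constant in Theorem 2.2(2), as opposed to the exponent, remains valid.

## References

- Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296.
- Beresnevich, V., Dickinson, D., and Velani, S. (2006). Measure theoretic laws for lim sup sets. *Mem. Amer. Math. Soc.*, 179.
- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8.
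- Chakraborty, A., Luo, Y., and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- Chen, Y., Jin, C., and Yu, B. (2018). Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.
- Covert, I., Ji, W., Hashimoto, T., and Zou, J. (2024). Scaling laws for the value of individual data points in machine learning. *ICML*.
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 51.
- Ghorbani, A. and Zou, J. (2019). Data Shapley: Equitable valuation of data for machine learning. *ICML*.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
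- Kaplan, J., et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Kwon, Y. and Zou, J. (2022). Beta Shapley: a unified and noise-reduced data valuation framework for machine learning. *AISTATS*.
- Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1.
- Liu, Z., Lee, K., Zhang, Y., and Tang, W. (2026). Shapley density: A population approach to data valuation. arXiv:2612.09480.
- Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.*, 66.
- Stein, C. (1986). *Approximate Computation of Expectations*. IMS.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10.
- Tamine, M., Heymann, B., Vono, M., and Loiseau, P. (2026). An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374.
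- Wang, J. T. and Jia, R. (2023). Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*.

## A Proofs

### A.1 Preliminary lemmas

Let $e_a$ be the $a$th coordinate vector and let $v^*=\nabla\mathcal L^*$. Homogeneity gives $p\cdot v^*(p)=\mathcal L^*(p)$ and $H(p)p=0$. If $f_q$ minimizes $\mathcal L_q$ for $q\in U$, then $v(f_q)=v^*(q)$, because $u\mapsto u\cdot v(f_q)-\mathcal L^*(u)$ is nonnegative and vanishes at $q$.

For $\mathbf b\in[N]^k$, let $\bar v(\mathbf b)$ be the expectation of $v(f_{\mathcal D})$ when the $i$th point is drawn from $\nu_{b_i}$. This function is symmetric in $\mathbf b$. Writing $\mathbb E_p$ for expectation over $\mathbf b\sim p^{\otimes k}$, set

$$
v_k(p)=\mathbb E_p\bar v(\mathbf b),\qquad \varepsilon_k=v_k-v^*,\qquad\text{so that } R_k=p\cdot\varepsilon_k .
$$

Fix a source $a$, and define

$$
X_p(\mathbf b)=p\cdot\big(\bar v(\mathbf b)-\bar v(\mathbf b,a)\big),\qquad 
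J_k(a,b;p)=\mathbb E_p[X_p\mid b_1=b]-\mathbb E_pX_p .
$$

The variable $X_p$ is the conditional expectation of $\Delta$ given the source labels. Since the added point is independent of these labels, Jensen's inequality gives $\operatorname{Var}_pX_p\le V_k(a;p)$. Both $v_k$ and $V_k$ are polynomials in $p$. We write $\|j\|_p^2=\sum_bp_bj(b)^2$.

In this subsection, $Q\subset U$ is compact, and constants depend only on $Q$, $N$ and $\mathcal L^*$.

**Lemma A.1.** For $p,q\in Q$,
$$|\varepsilon_k(q)|\le C_0\sqrt{R_k(q)},\qquad p\cdot v_k(q)-\mathcal L^*(p)\le C\big(R_k(q)+|p-q|^2\big).$$

*Proof.* For every $u$ in the orthant,

$$
0\le u\cdot v_k(q)-\mathcal L^*(u)=R_k(q)+(u-q)\cdot\varepsilon_k(q)+\big[u\cdot v^*(q)-\mathcal L^*(u)\big].
$$

By Taylor's theorem, the bracket is at most $C|u-q|^2$ when $|u-q|\le x_0$, for some $x_0>0$. By boundedness, the same bound holds for all $u\in Q$. Taking $u-q$ of length $x\le x_0$ in the direction $-\varepsilon_k(q)$ gives $x|\varepsilon_k|\le R_k+Cx^2$. Choose $x=x_0\sqrt{R_k}$, or let $x\to0$ if $R_k=0$, to obtain the first claim. Then take $u=p$ for the second. ∎

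The next lemma transfers bounds from a set of distributions to their nearby convex combinations.

**Lemma A.2.** Let $p=\sum_i\lambda_ip^i$ be a convex combination, with $p,p^i\in Q$ and $|p^i-p|\le\delta$. Then

$$
k\|J_k(a,\cdot\,;p)\|_p^2\le e^{C(\delta+k\delta^2)}\max_iV_k(a;p^i), \tag{2}
$$

$$
R_k(p)\le Ce^{Ck\delta^2}\Big(\max_iR_k(p^i)+\delta^2\Big). \tag{3}
$$

*Proof.* Let $j=J_k(a,\cdot\,;p)$ and $S=\sum_{l\le k}j(b_l)$. Then $\mathbb E_pS=0$ and $\mathbb E_p[X_pS]=k\|j\|_p^2$. Also $X_p=\sum_i\lambda_iX_{p^i}$.

Fix $q=p^i$, and let $L$ be the likelihood ratio of $p^{\otimes k}$ to $q^{\otimes k}$. By Cauchy–Schwarz,

$$
\mathbb E_p[X_qS]=\mathbb E_q\big[(X_q-\mathbb E_qX_q)LS\big]\le V_k(a;q)^{1/2}\big(\mathbb E_qL^2S^2\big)^{1/2}.
$$

Put $\chi=\sum_bp_b^2/q_b\le1+C\delta^2$ and $\tilde p_b=p_b^2/(\chi q_b)$. Then $|\tilde p_b/p_b-1|\le C\delta$. Since $j$ has mean zero under $p$, its mean under $\tilde p$ is at most $C\delta\|j\|_p$ in absolute value. Hence

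$$
\mathbb E_qL^2S^2=\chi^k\,\mathbb E_{\tilde p}S^2\le\chi^k\,k\|j\|_p^2\,(1+C\delta+Ck\delta^2).
$$

Averaging over $i$ proves (2).

For (3), Taylor expansion gives $\log p_b\le\sum_i\lambda_i\log p^i_b+C\delta^2$, because the linear terms cancel. The AM–GM inequality then gives

$$
p^{\otimes k}(\mathbf b)\le e^{Ck\delta^2}\sum_i\lambda_i\,(p^i)^{\otimes k}(\mathbf b).
$$

Integrate the nonnegative function $p\cdot\bar v(\mathbf b)-\mathcal L^*(p)$ against both sides and apply Lemma A.1. ∎

With $\delta=0$, inequality (2) is Bessel's inequality:

$$
k\|J_k(a,\cdot\,;p)\|_p^2\le V_k(a;p). \tag{4}
$$

It remains to show that $J_k$ cannot be small. We average over sizes, because the learner's outputs at consecutive sizes need not be related. For $K\le k<2K$, let

$$
h_K=\sum_{l=K}^{2K-1}\frac1{l+1}\ge\frac12,\qquad \mu_k=\frac1{(k+1)h_K},\qquad 
\bar J_K=\sum_{k=K}^{2K-1}\mu_k\,k(k+1)J_k .
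$$

The weights $\mu_k$ sum to one. Let $D_a$ denote differentiation along the vector field $e_a-p$ on the simplex.

**Lemma A.3.** Put $g_{k,a}=(D_a+1)R_k-\varepsilon_{k,a}$. On $U$, every learner satisfies

$$
\bar J_K(a,b)+H_{ab}=\frac{g_{K,b}-g_{2K,b}}{h_K}-\sum_{k=K}^{2K-1}\mu_k\Big[(D_b+1)g_{k+1,a}-D_a\varepsilon_{k+1,b}\Big]. \tag{5}
$$

Consequently, for smooth $\varphi$ supported in $Q$,

$$
\Big|\int\varphi\,\big(\bar J_K(a,b)+H_{ab}\big)\Big|\le C\max_{K\le k\le2K}\int\Big(|\nabla^2\varphi|\,R_k+\big(|\nabla\varphi|+|\varphi|\big)\sqrt{R_k}\Big). \tag{6}
$$

*Proof.* For any symmetric function $F$ of $k$ labels,
$$D_b\,\mathbb E_pF=k\big(\mathbb E_p[F\mid b_1=b]-\mathbb E_pF\big).$$
Applying this twice gives

$$
kJ_k(a,b)=p\cdot D_b\Big(v_k-v_{k+1}-\frac{D_av_{k+1}}{k+1}\Big). \tag{7}
$$

For any vector-valued function $w$, the product rule gives
$$p\cdot D_bw=(D_b+1)(p\cdot w)-w_b.$$
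Also $D_av^*=-He_a$ and $p^\top H=0$. Taking $w=\varepsilon_k$ therefore shows that $p\cdot D_av_k=g_{k,a}$. Taking $w=D_av_k$ shows that

$$
p\cdot D_bD_av_k=(D_b+1)g_{k,a}+H_{ab}-D_a\varepsilon_{k,b}.
$$

Substitute these into (7) and sum over $K\le k<2K$. The first two terms telescope, and dividing by $h_K$ gives (5).

In (5), each $R_k$ is differentiated at most twice and each $\varepsilon_k$ at most once. The vector fields are affine in $p$. Integrating by parts, and using $R_k\le\sqrt{R_k}$ and Lemma A.1, gives (6). ∎

### A.2 Proof of Theorem 2.2

**Part (1).** By (6) and dominated convergence, $\int\varphi\bar J_K(a,b)\to-\int\varphi H_{ab}$ for every smooth $\varphi$ with compact support in $U$. By (4) and convexity, for any smooth functions $\phi_b(p)$,

$$
\sum_k\mu_k\,k(k+1)^2V_k(a;p)\ge\|\bar J_K(a,\cdot)\|_p^2\ge-\sum_bp_b\big(2\phi_b\bar J_K(a,b)+\phi_b^2\big).
$$

Integrate against $\pi$ and let $K\to\infty$. The right side tends to $\int\pi\sum_bp_b(2\phi_bH_{ab}-\phi_b^2)$. Letting $\phi_b\to H_{ab}$ uniformly on the support of $\pi$ proves the claim.

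**Part (2).** Fix a closed ball $Q\subset U$, integers $M,k_0$, and a rational $\varsigma>0$. Consider the compact set

$$
F=\{p\in Q:\ kR_k(p)\le M\text{ and }k^3V_k(a;p)\le\varsigma^2\text{ for all }k\ge k_0\}.
$$

We show that $\sigma_a(p^0)\le\varsigma$ at every Lebesgue density point $p^0$ of $F$ in the interior of $Q$. This suffices, because any $p$ that violates part (2) belongs to one of countably many such sets with $\varsigma<\sigma_a(p)$.

Fix $W\ge1$, and let $B_K$ be the ball of radius $W/\sqrt K$ about $p^0$. For each $\theta>0$ and all large $K$, every $p\in B_K$ is a convex combination of points of $F$ within distance $\theta/\sqrt K$ of $p$. Otherwise a separating hyperplane would give a half-ball of that radius disjoint from $F$, contradicting density one at $p^0$. We may therefore let $\theta=\theta_K$ tend to zero slowly.

Lemma A.2 now gives, uniformly over $p\in B_K$ and $K\le k\le2K$,

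$$
R_k(p)\le\frac{C(M+1)}{K},\qquad \|\bar J_K(a,\cdot\,;p)\|_{p^0}\le\varsigma+o(1).
$$

The constant $C$ does not depend on $W$.

Let $\varphi$ be a fixed smooth probability density on the unit ball, rescaled to $B_K$. Then $\int|\nabla\varphi|\le C\sqrt K/W$ and $\int|\nabla^2\varphi|\le CK/W^2$. The right side of (6) is thus at most $C_M/W+o(1)$. By continuity, $\int\varphi H_{ab}\to H_{ab}(p^0)$. The triangle inequality for $\|\cdot\|_{p^0}$ yields $\sigma_a(p^0)\le\varsigma+C_M/W$. Let $W\to\infty$.

**Part (3).** Outside an event of exponentially small probability, $\hat p$ lies in a small ball about $p$ inside $U$. The loss is bounded, so that event is negligible below. On its complement, the excess risk is $p\cdot v^*(\hat p)-\mathcal L^*(p)\le C|\hat p-p|^2$. Hence $R_k=O(1/k)$.

Put $q_u=\hat p+u(e_a-\hat p)/(k+1)$. For $z$ from source $a$, the identity $q_u^\top H(q_u)=0$ gives

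$$
\Delta(z,\mathcal D)=p\cdot\big(v^*(q_0)-v^*(q_1)\big)=\frac1{k+1}\int_0^1(p-q_u)^\top H(q_u)(e_a-\hat p)\,du .
$$

The matrix $H$ is continuous, and $\sqrt k(\hat p-p)$ is bounded in $L^4$. It follows that

$$
k^{3/2}\Delta-\sqrt k\,(p-\hat p)^\top H(p)e_a\to0\quad\text{in }L^2 .
$$

The subtracted term has variance $e_a^\top H(\operatorname{diag}p-pp^\top)He_a=\sigma_a^2(p)$. All these estimates are uniform on compact subsets of $U$. ∎

### A.3 Proof of Theorem 2.3

Let $K_j=16^j$ and $w_j=\sqrt{j/K_j}$, so that $w_{j+1}\le w_j/2$. For large $j$ and $K_j\le k\le K_{j+1}$, the monotonicity assumptions give $r_{K_j}/16\le r_k\le r_{K_j}$. Therefore

$$
\mathcal I(r)=\infty\iff\sum_j\frac{w_j}{\sqrt{r_{K_j}}}=\infty. \tag{8}
$$

**Part (1).** We show that the set of accurate, low-noise distributions has holes at too many scales to have positive measure.

*Step 1: reduction to a line.* Fix $a$. The curves $p(t)=e_a+e^{-t}(q-e_a)$, with $t>0$ and $q$ in the open face opposite $e_a$, give smooth coordinates on the open simplex. Along each curve, $d/dt=D_a$. Since $H\succeq0$, the condition $\sigma_a>0$ is equivalent to $H_{aa}>0$.

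Fix $q$ and a compact interval $I$ with $p(I)\subset U$ and $H_{aa}\ge\kappa>0$ on $p(I)$. Fix $M\ge1$, $\gamma>0$ and $k_0$, and define the compact set

$$
F=\{t\in I:\ R_k\le Mr_k\text{ and }V_k(a)\le k^{-3-\gamma}\text{ for all }k\ge k_0\}.
$$

By Fubini's theorem and a countable union, it suffices to prove $|F|=0$.

Set $\rho_j=\sqrt{Mr_{K_j}}$, which is at least $w_j$ for large $j$. Let $\mathcal J=\{j:K_jr_{K_j}\le j^5\}$. The terms of (8) outside $\mathcal J$ are at most $j^{-2}$, so

$$
\sum_{j\in\mathcal J}w_j/\rho_j=\infty. \tag{9}
$$

We use the lemmas with $Q=p(I)$, and put $A=(8C_0+12)/\kappa$ and $B=2A+2$.

*Step 2: holes at every scale.* We claim that some $\theta\in(0,1)$ has the following property. For every density point $t_1$ of $F$ in the interior of $I$, and all sufficiently large $j\in\mathcal J$,

$$
[t_1-B\rho_j,\ t_1+B\rho_j]\text{ contains a point at distance at least }\theta w_j\text{ from }F. \tag{10}
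$$

Suppose that (10) fails for arbitrarily large $j\in\mathcal J$. For such $j$, write $K=K_j$ and $\rho=\rho_j$. Every point of the window
$$T=[t_1-\rho,\ t_1+(2A+1)\rho]$$
then lies between two points of $F$, each within distance $2\theta w_j$ of it. Lemma A.2 applies with $\delta=3\theta w_j$. For $K\le k\le2K$, its exponential factors are $O(K^{C\theta^2})$.

Choose $\theta$ so that $C\theta^2\le\min(\gamma/2,1/4)$. Since $\rho^2\le Mj^5/K$, we obtain, uniformly on $T$ and for $K\le k\le 2K$,

$$
\bar J_K(a,a)=O(K^{-\gamma/4}),\qquad R_k=O(K^{1/4}\rho^2)=o(\rho),\qquad |\varepsilon_k|=o(1). \tag{11}
$$

Let $\bar R=\sum_k\mu_kR_{k+1}$ and $\bar\varepsilon=\sum_k\mu_k\varepsilon_{k+1,a}$. Lemma A.1 and Jensen's inequality give $|\bar\varepsilon|\le C_0\sqrt{\bar R}$. With primes denoting $d/dt$, identity (5) for $b=a$ reads

$$
G'=-H_{aa}-\bar J_K(a,a)+\Psi,\qquad G=\bar R'-2\bar\varepsilon-\Phi,
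$$

where

$$
\Phi=\frac{R_K-R_{2K}}{h_K}-2\bar R,\qquad 
\Psi=\frac{R_K-R_{2K}-\varepsilon_{K,a}+\varepsilon_{2K,a}}{h_K}-\bar R+\bar\varepsilon .
$$

By (11), for large $j$ we have $|\Phi|\le\rho$ and $G'\le-\kappa/2$ throughout $T$.

Because $t_1$ is a density point, there is $t_2\in F\cap[t_1+A\rho,\,t_1+2A\rho]$ for large $j$. At both $t_1$ and $t_2$ we have $\bar R\le\rho^2$. Moreover,
$$G(t_1)-G(t_2)\ge\kappa A\rho/2=2(2C_0+3)\rho.$$
Hence $G(t_2)\le-(2C_0+3)\rho$ or $G(t_1)\ge(2C_0+3)\rho$.

In the first case, $G\le-(2C_0+3)\rho$ on $[t_2,t_2+\rho]$. At every point of this interval where $\bar R\le\rho^2$,

$$
\bar R'=G+2\bar\varepsilon+\Phi\le-2\rho .
$$

Thus $\bar R$ stays at most $\rho^2$ on the interval, and $\bar R(t_2+\rho)\le-\rho^2$. This is impossible, since excess risks are nonnegative. In the second case, the same argument run leftward from $t_1$ gives $\bar R(t_1-\rho)\le-\rho^2$. This proves (10).

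*Step 3: summing over scales.* Suppose $|F|>0$. Then there are a set $F'\subset F$ of positive measure and an index $j_0$ such that (10) holds for all $t_1\in F'$ and all $j\in\mathcal J$ with $j\ge j_0$. The sets

$$
S_j=\{t:\ \theta w_j/2<\operatorname{dist}(t,F)<\theta w_j\}
$$

are disjoint and lie in a fixed bounded interval.

The distance to $F$ is 1-Lipschitz and vanishes at $t_1$. So (10) implies
$$\big|S_j\cap[t_1-B\rho_j,\,t_1+B\rho_j]\big|\ge\theta w_j/2.$$
Integrating over $t_1\in F'$ gives $|F'|\,\theta w_j/2\le2B\rho_j|S_j|$. Since $\sum_j|S_j|<\infty$, this contradicts (9).

**Part (2).** Let $\rho_j=\sqrt{r_{K_j}}$. By (8), we can choose $\gamma_j\uparrow\infty$ with $\sum_j\gamma_jw_j/\rho_j<\infty$.

For each $j$, partition the simplex by a grid of half-open cubes of side $\rho_j$ in its first $N-1$ coordinates. In each cell that meets $U$, fix a point $q\in U$ and an optimal predictor $f_q$. Assign an arbitrary fixed predictor to the other cells. When $K_j\le|\mathcal D|<K_{j+1}$, the learner returns the predictor assigned to the cell containing $\hat p$.

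Fix $p\in U$. Outside an event of exponentially small probability, the excess risk is at most $C|q-p|^2\le C(\rho_j^2+|\hat p-p|^2)$. Therefore $R_k(p)=O(r_k)$.

The points within distance $\gamma_jw_j$ of the $j$th grid's boundaries have measure $O(\gamma_jw_j/\rho_j)$. By the Borel–Cantelli lemma, almost every $p$ is farther away than this for all large $j$. Fix such a $p$, and let $K_j\le k<K_{j+1}$.

The two trainings use grid $j$ or $j+1$, and adding a point changes each coordinate of $\hat p$ by at most $1/k=o(w_{j+1})$. By Hoeffding's inequality, both trainings select the cells containing $p$, except with probability at most $Ce^{-c\gamma_j^2j}$. When they do, $\Delta$ equals a constant that depends only on $k$ and $p$. Since $|\Delta|\le1$,

$$
V_k(a;p)\le Ce^{-c\gamma_j^2j}.
$$

As $j\asymp\log k$ and $\gamma_j\to\infty$, this gives $\beta_a(p)=\infty$. ∎

### A.4 Proof of Proposition 2.4

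Define $J_k$ as before, using the given metric. Inequality (4) still holds, since its proof uses only the symmetry of the learner. Expanding the definition of $J_k$ shows that

$$
\sum_ap_aJ_k(a,b)=\psi_k(b)-\psi_{k-1}(b)+(\text{a term independent of }b).
$$

Put $d_k=\psi_k(b)-\psi_k(b')$. By (4),
$$|d_k-d_{k-1}|\le C_p\max_a\sqrt{V_k(a)/k}.$$
If every $\beta_a$ exceeded $2\alpha+1$, the right side would be $O(k^{-\alpha-1-\gamma})$ for some $\gamma>0$. Since $d_k\to0$, summing the tail would give $d_k=O(k^{-\alpha-\gamma})$, a contradiction. ∎

### A.5 Proof of Theorem 2.5

**Part (1).** Fix a smooth function $\phi$ supported in $(0,1)^d$, with $|\phi|\le1$ and $\kappa=\int\phi^2>0$. Divide the torus into $M=m^d$ cubes, and let $\phi_j$ be $\phi$ rescaled to the $j$th cube. Then $\|\phi_j\|^2=\kappa/M$. Consider

$$
\eta_t=\tfrac12+\sum_{j\le M}t_j\phi_j,\qquad |t_j|\le\tau=c_0m^{-s}.
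$$

The perturbation has $L^2$ norm at most $\tau$. For an integer $l\ge s$, its Sobolev seminorm of order $l$ is at most $C\tau m^l$. By Hölder's inequality on Fourier coefficients, its seminorm of order $s$ is at most $C\tau m^s$. Hence $\eta_t\in\mathcal W_s$ if $c_0$ is small enough.

Take $m$ to be the largest integer with $r\le\kappa\tau^2/900$. For $r\le r_0:=\kappa c_0^2/900$, we have $m\ge1$ and $M\ge c\,r^{-d/(2s)}$.

The density of $(x,y)$ is affine in $t$. Its scores $S_j=(2y-1)\phi_j(x)/P_t(y\mid x)$ have mean zero, disjoint supports, and variances $I_j\le6\kappa/M$.

For datasets $\mathcal D'$ of size $n=k+1$, define

$$
G(t,u)=\mathbb E_t\|f_{\mathcal D'}-\eta_u\|^2,\qquad R(t)=G(t,t),\qquad b_j(t)=\langle\mathbb E_tf_{\mathcal D'}-\eta_t,\phi_j\rangle .
$$

These are polynomials. By Bessel's inequality, $|b(t)|^2\le\kappa r/M$.

Let $T_j(t)=\partial_{t_j}^2G(t,u)\big|_{u=t}$. We have
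$$\partial_{t_j}\partial_{u_j}G=-2(\partial_jb_j+\kappa/M),\qquad \partial_{u_j}^2G=2\kappa/M.$$
Differentiating $R$ twice therefore gives

$$
T_j=\partial_j^2R+4\,\partial_jb_j+2\kappa/M. \tag{12}
$$

We average (12) over a prior whose overall scale varies. This turns the sum of the $M$ second derivatives of $R$ into a single derivative in the scale.

Let $\xi$ be uniform on $[-1,1]^M$, and let $w(x)=(1-x^2)/2$, so that $\mathbb Ew(\xi_j)=1/3$. For $0<\varrho\le\tau$ and any polynomial $F$, integration by parts gives
$$\varrho\,\mathbb E[w(\xi_j)(\partial_jF)(\varrho\xi)]=\mathbb E[\xi_jF(\varrho\xi)].$$
Applying this to (12),

$$
\varrho\,\mathbb E\sum_jw(\xi_j)T_j(\varrho\xi)=\frac{d}{d\varrho}\mathbb ER(\varrho\xi)+4\,\mathbb E[\xi\cdot b(\varrho\xi)]+\frac23\kappa\varrho .
$$

Now $0\le R\le r$ and $|\xi\cdot b|\le\sqrt{\kappa r}$. The integral of the right side over $0<\varrho<\tau$ is thus at least

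$$
\kappa\tau^2/3-r-4\tau\sqrt{\kappa r}\ \ge\ \kappa\tau^2/6 .
$$

Since $0\le w\le1/2$, some $t$ has $\sum_j|T_j(t)|\ge2\kappa/3$. At this $t$, Cauchy–Schwarz gives $\sum_jT_j^2\ge4\kappa^2/(9M)$.

Let $\mathcal D=\{z_1,\dots,z_k\}$. Differentiating the product density, and using the independence of $z$ and $\mathcal D$, gives

$$
T_j=-nk\,\mathbb E_t\big[\Delta(z,\mathcal D)\,S_j(z)S_j(z_i)\big]\qquad\text{for each }i\le k .
$$

The $kM$ functions $S_j(z)S_j(z_i)$ are mutually orthogonal, have squared norms $I_j^2$, and have conditional mean zero given $z$. Bessel's inequality applied to $\Delta-\mathbb E[\Delta\mid z]$ yields

$$
V_k(\eta_t)\ge\frac1{kn^2}\sum_j\frac{T_j^2}{I_j^2}\ge\frac{M}{81\,kn^2}\ge\frac{M}{324\,k^3}.
$$

**Part (2).** Let $(u_\omega)$ be the real orthonormal trigonometric basis, so that $|u_\omega|\le\sqrt2$. Set $m_k=k^{\lambda/(2s)}$ and $\chi(x)=\min\{1,(2-x)_+\}$. At size $k$, use the estimator

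$$
f_{\mathcal D}=\sum_\omega a_k(\omega)\Big(\sum_{i\le k}y_iu_\omega(x_i)\Big)u_\omega,\qquad a_k(\omega)=\frac{\chi(|\omega|/m_k)}{k}.
$$

At sizes $k$ and $k+1$, it involves $M\le Cm_k^d\le Ck$ frequencies. Its squared bias is at most $m_k^{-2s}=k^{-\lambda}$. Its variance is at most $M/k=O(k^{-\lambda})$, because $\lambda\le2s/(2s+d)$. This proves the risk bound.

Restrict to these $M$ frequencies, and let $A_k=\operatorname{diag}(a_k)$. Since $\chi$ is Lipschitz and $m_{k+1}/m_k=1+O(1/k)$, we have $\|A_k\|\le1/k$ and $\|A_{k+1}-A_k\|\le C/k^2$.

The vector $\zeta(z)=(yu_\omega(x))_\omega$ satisfies $|\zeta|^2\le2M$. Its mean $\bar\zeta$ is the coefficient vector of $\eta$, so $|\bar\zeta|\le1$, and its covariance is at most the identity. Put $X=\sum_{i\le k}(\zeta(z_i)-\bar\zeta)$. For fixed $z$,

$$
\Delta=|A_k(k\bar\zeta+X)-\bar\zeta|^2-|A_{k+1}(k\bar\zeta+X+\zeta(z))-\bar\zeta|^2
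=\text{const}+X^\top BX+2h^\top X,
$$

where

$$
B=A_k^2-A_{k+1}^2,\qquad h=(kB-A_k+A_{k+1})\bar\zeta-A_{k+1}^2\zeta(z).
$$

We have $\|B\|\le Ck^{-3}$ and $|h|^2\le CMk^{-4}$. Also $\mathbb E|X|^4\le3k^2\,\mathbb E|\zeta-\bar\zeta|^4\le Ck^2M^2$. Therefore

$$
\operatorname{Var}(\Delta\mid z)\le2\|B\|^2\,\mathbb E|X|^4+8k|h|^2\le C\Big(\frac{M^2}{k^4}+\frac M{k^3}\Big)\le\frac{CM}{k^3},
$$

uniformly in $z$ and $\eta\in\mathcal W_s$. Since $M=O(k^{\lambda d/(2s)})$, the proof is complete. ∎
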